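\documentclass{article}
\usepackage{amsmath,amssymb,bm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\def\done{\hspace*{\fill}\rule{1.8mm}{2.5mm}\par\medskip}
\newcommand{\inapp}{\noindent{\bf Proof:} Given in the appendix.\done}
\newcommand{\pf}[1]{\medskip\noindent{\large\bf Proof of #1}\par\smallskip}

\title{When Do Product Ratings Have Diminishing Returns? Consensus, Scale Length and the Majority Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rating site can label a product by its most frequent rating. Earlier work bounds how many ratings this {\em majority rule} needs. We ask about the shape of its accuracy curve: {\em is each further rating worth less than the earlier ones?} For two rating levels the answer is classical and positive. We study any number $m$ of levels, with a Poisson number of ratings, and find that the answer depends on two quantities. The first is consensus. If the true label receives at least $36\%$ of the ratings, then accuracy is strictly concave in the expected number of ratings, on every scale and at every sample size. This is false for every share below $28.46\%$. The second is the length of the scale. If $m\le43$, then beyond a sample size depending only on $m$, returns diminish for all products simultaneously. This is false for every $m\ge57$. The results also cover random and biased misbehavior, and they tell a site when it is optimal to spread its raters evenly over products.
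\end{abstract}

\section{Introduction}

Online stores and review sites summarize each product from the ratings of a few of their users. Xie and Lui \cite{XL} modeled this process and bounded the number of ratings with which the majority rule finds a product's true label, with and without misbehaving users.

A site that solicits ratings also has to decide where to send its next raters. If the gain from a rating shrinks as ratings accumulate, then similar products should get equal attention. If the gain can grow, then the site may do better by favoring some products over others that are identical to them. Bounds on the error probability cannot separate these cases, because the issue is the sign of a second derivative. So we ask:
(a) {\em For which products does the majority rule have diminishing returns?}
(b) {\em Does the answer depend on the number of rating levels?}
We know of no earlier answer for more than two levels. The paper makes the following contributions.
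\begin{itemize}
\item We express the first two derivatives of the accuracy exactly in terms of ties for first place {\em (Section \ref{sec:marginal})}.
\item We prove that returns always diminish if the true label has a share of at least $0.36$, whatever the number of levels. The constant cannot be lowered below $0.2846$ {\em (Section \ref{sec:consensus})}.
\item We prove that on a scale with at most $43$ levels, returns diminish beyond a sample size that is the same for all products, however close their leading levels are. With $57$ or more levels no such sample size exists {\em (Section \ref{sec:scale})}.
\end{itemize}

The model is in \S\ref{sec:model} and the results are in \S\ref{sec:analysis}. We compare them with earlier work in \S\ref{sec:related} and list what remains open in \S\ref{sec:conclusion}. The appendix contains the proofs.

\section{Mathematical Model}\label{sec:model}

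As in \cite{XL}, ratings are independent and take one of $m\ge2$ levels, level $k$ with probability $\alpha_k\ge0$. We identify a product with $\bm\alpha=(\alpha_1,\dots,\alpha_m)$. Its {\em true label} is the most probable level, which we assume is unique. The majority rule ignores the order of the levels, so we number them such that
\[
\alpha_1>\widetilde\alpha:=\max_{k\ge2}\alpha_k .
\]
We call $\alpha_1$ the {\em share} of the true label.

\noindent{\bf $\bullet$ Exposure.} When each of many users rates a product with small probability, the number of ratings is approximately Poisson. We take it to be Poisson with mean $t$, the {\em exposure}. The numbers $n_k$ of ratings at each level are then independent Poisson variables with means $\lambda_k=\alpha_kt$.

\noindent{\bf $\bullet$ Majority rule.} Let $J=\max_kn_k$ and $T=\{k:n_k=J\}$. The rule displays a uniformly random member of $T$. Its {\em accuracy} is
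\[
A(t)=E\big[\,1/|T|\,;\,1\in T\,\big],
\]
where $E[X;\mathcal E]$ means $E[X\mathbf 1_{\mathcal E}]$. Returns {\em diminish} at $t$ if $A''(t)<0$, and {\em increase} at $t$ if $A''(t)>0$.

\noindent{\bf $\bullet$ Misbehavior.} Suppose that each rater misbehaves with probability $f$. The {\em random} misbehavior of \cite{XL} replaces $\alpha_k$ by $(1-f)\alpha_k+f/m$. Misbehavior {\em biased} toward level $\ell'$ replaces it by $(1-f)\alpha_k+f\mathbf 1_{k=\ell'}$. As long as the true label remains the unique most probable level, all our results apply to the new vector.

\noindent{\bf Remark:} With a fixed number of ratings, parity makes the question degenerate. One rating and two ratings both give accuracy $\alpha_1$, and three give more unless $\alpha_1=1$. The Poisson model averages out this effect.

\section{Theoretical Analysis}\label{sec:analysis}

\subsection{The value of a further rating}\label{sec:marginal}

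Write $D=t\,\frac{d}{dt}$, and let $\bar\lambda_T$ be the average of $\lambda_k$ over $k\in T$. For $k\ge2$ let
\[
\tau_k=E\big[\,1/|T|\,;\,\{1,k\}\subseteq T\,\big]>0 .
\]

\begin{lemma}\label{lem:deriv}
For every $t>0$,
\[
A'(t)=\sum_{k\ge2}(\alpha_1-\alpha_k)\tau_k,
\qquad
D\tau_k=E\Big[\frac{J}{|T|-1}-\bar\lambda_T\,;\,\{1,k\}\subseteq T\Big].
\]
In particular, $A$ is increasing and $t^2A''(t)=\sum_{k\ge2}(\lambda_1-\lambda_k)D\tau_k$.
\end{lemma}
\inapp

\noindent{\bf Remark:} The marginal value of a rating is a weighted probability that the true label is tied for first place. With two levels, ties only get rarer. With many levels, the true label first has to catch up with the luckiest of its rivals, so ties can become more likely for a while.

\subsection{Effect of consensus}\label{sec:consensus}

A moderate share rules out this catching-up effect, however many rivals there are.

\begin{theorem}[Sufficient Consensus]\label{thm:share}
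Suppose that $\alpha_1\ge0.36$ or $m\le3$. Then $A''(t)<0$ for every $t>0$.
\end{theorem}
\inapp

The theorem requires no lower bound on the gap $\alpha_1-\widetilde\alpha$. Some condition on the share is necessary.

\begin{theorem}[Insufficient Consensus]\label{thm:dust}
Let $\sigma^*=2.5128\ldots$ be the positive root of $e^{\sigma}=(1+\sigma)^2$, and let
\[
0<a<\frac1{1+\sigma^*}=0.2846\ldots
\]
For all large $m$, the product $\big(a,\frac{1-a}{m-1},\dots,\frac{1-a}{m-1}\big)$ has $A''(t)>0$ for some $t$.
\end{theorem}
\inapp

\noindent{\bf Misbehaving raters.} Table \ref{tab} applies Theorem \ref{thm:share} to the two five-star products used in the experiments of \cite{XL}, with levels listed from one star to five. Under bias toward five stars, the share stays above $0.36$ until the true label is lost. So for these products, returns diminish under every amount of that bias which the majority rule can resist.

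\begin{table}[htb]
\centering
{\small\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|}\hline
Product & Random: $f$ covered & Biased: label lost at & Share at that point\\ \hline\hline
$\frac1{35}(4,25,3,2,1)$ & $f\le0.688$ & $f=24/59$ & $25/59\approx0.424$\\ \hline
$\frac1{35}(6,20,4,3,2)$ & $f\le0.569$ & $f=18/53$ & $20/53\approx0.377$\\ \hline
\end{tabular}}
\caption{Range of Theorem \ref{thm:share} under misbehavior.}\label{tab}
\end{table}

\begin{proposition}[Dividing a Budget]
Suppose that $N$ products are drawn from a common distribution on products satisfying the hypothesis of Theorem \ref{thm:share}. Among exposures fixed in advance with total $Nt$, the even split uniquely maximizes the expected number of correct labels. If instead a product has $A''(t)>0$, then two copies of it do better with exposures $t-\epsilon$ and $t+\epsilon$ than with $t$ each, for small $\epsilon>0$.
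\end{proposition}
\noindent{\bf Proof:} An average of strictly concave functions is strictly concave, so the first claim is Jensen's inequality. The second follows from Taylor's formula.\done

\subsection{Effect of scale length}\label{sec:scale}

We now drop the assumption on the share. Each single product has diminishing returns once its true label is clearly ahead.

\begin{theorem}[Clear Lead]\label{thm:lead}
For every $k\ge2$ and $t>0$,
\[
D\tau_k\le\Big(m+1-\big(\sqrt{\lambda_1}-\sqrt{\lambda_k}\big)^2\Big)\tau_k .
\]
Hence $A''(t)<0$ whenever $t>(m+1)/(\sqrt{\alpha_1}-\sqrt{\widetilde\alpha})^2$.
\end{theorem}
\inapp

This exposure tends to infinity as the two leading levels approach each other. A site does not know the gap, so it needs one exposure that works for all products. Whether one exists depends on the scale.

\begin{theorem}[Short Scales]\label{thm:short}
For each $m$ there is a finite $t_0(m)$ such that, for every product on $m$ levels and every $t\ge t_0(m)$:
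\begin{itemize}
\item[(a)] if $m\le43$, then $A''(t)<0$;
\item[(b)] if $m$ is arbitrary and $A(t)\ge1/2$, then $A''(t)<0$.
\end{itemize}
\end{theorem}
\inapp

\noindent{\bf Remark:} The number $43$ is the integer part of $1/\Phi(-2)$, where $\Phi$ is the standard normal distribution function. Our proof does not give an explicit value of $t_0(m)$.

Each restriction in Theorem \ref{thm:short} is needed in some form.

\begin{theorem}[Increasing Returns]\label{thm:tight}
\mbox{}
\begin{itemize}
\item[(a)] If $m\ge57$, then for every sufficiently large $t$ some product on $m$ levels has $A''(t)>0$.
\item[(b)] Some product on $40$ levels has $A'(7.2)>A'(4.8)$. Thus $t_0(40)$ cannot be zero.
\item[(c)] For every $\delta>0$ and $t_1$, there are $m$, a product and $t\ge t_1$ with $A(t)>1-\delta$ and $A''(t)>0$. Thus $t_0$ cannot be independent of $m$.
\end{itemize}
\end{theorem}
\inapp

\noindent{\bf Lessons learned:} On five-star and ten-point scales, returns eventually diminish for all products at once. On a hundred-point scale they do not. On any scale, a product with $36\%$ consensus has diminishing returns from the start.

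\section{Related Work}\label{sec:related}

The rating model and both kinds of misbehavior are due to Xie and Lui \cite{XL}. The majority rule is also the classical procedure for selecting the most probable multinomial cell \cite{BEM}. Recent work on voting among language model outputs gives finite-sample error bounds and error exponents for it \cite{CD,scaling}. Such estimates do not determine the sign of $A''$.

For two levels, the gain from further votes has a classical closed form from which diminishing returns follow; see, e.g., \cite{LS}. The first formula of Lemma \ref{lem:deriv} extends that form. Liu \cite{Liu} studies the exact structure of binary voting curves, and shows that with three or more options the probability of the correct answer no longer determines the curve. By Theorem \ref{thm:share}, that probability can still guarantee concavity when the correct answer is the mode.

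It is well known that the value of information need not be concave \cite{RS,FP}. Moscarini and Smith \cite{MS} study the eventual decrease of its marginal value in a fixed decision problem. Theorem \ref{thm:lead} is an explicit statement of that type, while Theorems \ref{thm:share} and \ref{thm:short} are uniform over problems. In Gaussian noise, Loyka, Kostina and Gagnon \cite{LKG} prove that the maximum-likelihood error rate is convex in the signal-to-noise ratio in dimension at most two, and at high ratios in any dimension. Their first case corresponds to $m\le3$. Our Lemma \ref{lem:gauss} gives convexity at all ratios for up to $43$ orthogonal signals.

We borrow several tools. Identity (\ref{eq:shift}) is the Poisson identity of Stein's method \cite{Chen}, applied to all tied levels at once. The Gaussian step uses Ehrhard's inequality \cite{Ehr}. The examples with few ratings per level rest on the known concentration of discrete maxima and the oscillation of ties for first place \cite{And,ESS}.

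\section{Conclusion}\label{sec:conclusion}

Diminishing returns for the majority rule depend on consensus and on the length of the scale. We located both transitions, though not exactly. The least share that guarantees concavity on all scales lies between $0.2846$ and $0.36$. Eventual concavity for all products holds up to $43$ levels and fails from $57$ levels on, and the scales in between are undecided. It also remains open whether $t_0(4)$ and $t_0(5)$ can be taken to be zero.

\section*{Appendix}

Throughout, $\lambda=\lambda_1$, $p_{l,j}=\Pr[n_l=j]$, and $\phi$ is the standard normal density. Expectations of bounded functions of the counts may be differentiated in $t$ term by term.

\pf{Lemma \ref{lem:deriv}}

Let $S=\{1\}$ or $S=\{1,k\}$, let $r=|S|$, and put
\[
F_j(u)=\prod_{l\notin S}\big(\Pr[n_l<j]+u\,p_{l,j}\big).
\]
Since $1/|T|=\int_0^1u^{|T|-1}du$,
\[
E[1/|T|;S\subseteq T]=\sum_{j\ge0}\Big(\prod_{l\in S}p_{l,j}\Big)\int_0^1u^{r-1}F_j(u)\,du .
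\]
We have $Dp_{l,j}=(j-\lambda_l)p_{l,j}$ and $D\Pr[n_l<j]=-jp_{l,j}$. So $D$ maps the factor of $F_j$ with index $l$ to $-(j(1-u)+\lambda_lu)p_{l,j}$. Apply $D$ to the sum above. The terms that acquire a factor $\lambda_l$ add up to $-E[\bar\lambda_T;S\subseteq T]$. Those that acquire a factor $j$ add up to
\[
\sum_{j}j\Big(\prod_{l\in S}p_{l,j}\Big)\int_0^1\big(ru^{r-1}F_j-u^{r-1}(1-u)F_j'\big)du .
\]
Integrate by parts. For $r=2$ the integral equals $\int_0^1F_j$, so the sum is $E[J/(|T|-1);S\subseteq T]$. This proves the formula for $D\tau_k$. For $r=1$ the integral equals $F_j(0)$. As $jp_{1,j}=\lambda p_{1,j-1}$, the sum is $\lambda\Pr[1\in T]$. Therefore
\[
tA'=E[\lambda-\bar\lambda_T;1\in T]=\sum_{k\ge2}(\lambda-\lambda_k)\tau_k .
\]
\done

\pf{Theorem \ref{thm:share}}

Put $x_k=\alpha_k/\alpha_1\in[0,1)$ for $k\ge2$, and $Z=J/\lambda$. For a nonempty $R\subseteq\{2,\dots,m\}$ let
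\[
x_R=\sum_{k\in R}x_k,\qquad y_R=|R|-x_R>0,\qquad \pi_R=\prod_{k\in R}x_k,
\]
and let $\mathcal E_R$ be the event $T=R\cup\{1\}$. By Lemma \ref{lem:deriv},
\begin{equation}\label{eq:second}
\frac{t^2A''}{\lambda^2}=\sum_Ry_R\,E\Big[\frac{Z}{|R|}-\frac{1+x_R}{|R|+1}\,;\,\mathcal E_R\Big].
\end{equation}

\noindent{\bf Step 1: Removing the dependence on $t$.} Apply $jp_{l,j}=\lambda_lp_{l,j-1}$ to every level of $R\cup\{1\}$. For $j\ge1$ this gives
\[
(j/\lambda)^{|R|+1}\Pr[\mathcal E_R,\,J=j]=\pi_R\Pr[T\supseteq R\cup\{1\},\,J=j-1],
\]
because on both sides all other counts are at most $j-1$. Summing over $j$,
\begin{equation}\label{eq:shift}
E\big[Z^{|R|+1};\mathcal E_R\big]=\pi_R\sum_{R'\supseteq R}\Pr[\mathcal E_{R'}].
\end{equation}
By the arithmetic--geometric mean inequality, $Z\le(|R|+Z^{|R|+1})/(|R|+1)$. This is strict when there are no ratings, which has positive probability and lies in $\mathcal E_{\{2,\dots,m\}}$. Insert it into (\ref{eq:second}), use (\ref{eq:shift}), and collect the terms of each $\Pr[\mathcal E_R]$:
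\[
\frac{t^2A''}{\lambda^2}<\sum_Rc(R)\Pr[\mathcal E_R],
\qquad
c(R)=\sum_{\emptyset\ne S\subseteq R}\frac{\pi_Sy_S}{|S|(|S|+1)}-\frac{x_Ry_R}{|R|+1}.
\]
It remains to show that $c(R)\le0$. Write $d=|R|$ and $\sigma=x_R$. The hypothesis gives $d\le2$ or $\sigma\le1/0.36-1=16/9$. In both cases $\sigma\le2$. If $\sigma=0$ then $c(R)=0$, so assume $\sigma>0$.

\noindent{\bf Step 2: Equal rivals are the worst case.} Let $e_i$ be the elementary symmetric polynomials of $(x_k)_{k\in R}$, with $e_{d+1}=0$. From $\sigma e_i=\sum_{|S|=i}\pi_Sx_S+(i+1)e_{i+1}$ we get
\[
\sum_{|S|=i}\pi_Sy_S=(i-\sigma)e_i+(i+1)e_{i+1}.
\]
Hence
\[
c(R)=\frac{\sigma(1-\sigma)}2-\frac{\sigma(d-\sigma)}{d+1}+\sum_{i=2}^d\Big(\frac{i-\sigma}{i(i+1)}+\frac1{i-1}\Big)e_i .
\]
The coefficients of the $e_i$ are positive. By Maclaurin's inequality, $c(R)$ does not decrease if every $x_k$ is replaced by $x=\sigma/d$. Evaluating the definition of $c(R)$ at that point gives
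\begin{equation}\label{eq:equal}
c(R)\le\frac{1-x}{(d+1)x}\Big[(1+x)^{d+1}-1-(d+1)x-\sigma^2\Big].
\end{equation}

\noindent{\bf Step 3: The bracket is not positive.} It is $0$ for $d=1$, and $x^3-x^2\le0$ for $d=2$. Let $d\ge3$. By the binomial theorem, the bracket divided by $\sigma^2$ increases with $\sigma$. So it suffices to treat $\sigma=16/9$, where $x<0.6$. Put $Q=1+\sigma+\sigma^2$. Then $e^\sigma<5.92<Q<5.94$, and we must show that $(1+x)^{d+1}\le Q+x$.

For $x\ge0$ we have $\ln(1+x)\le x(6+x)/(6+4x)$, as one checks by differentiating. Since $(d+1)x=\sigma+x$,
\[
(d+1)\ln(1+x)\le\frac{(\sigma+x)(6+x)}{6+4x}=\sigma+\frac{x(2/3+x)}{6+4x}\le\sigma+0.151x .
\]
On the other hand, $\ln(Q+x)\ge\ln Q+x/(Q+x)\ge\sigma+0.152x$. So the bracket in (\ref{eq:equal}) is not positive.\done

\pf{Theorem \ref{thm:dust}}

We describe a family that also serves for Theorem \ref{thm:tight}(c). Fix an integer $h\ge1$ and reals $\lambda,w>0$. Define $\nu$ by $(m-1)\nu^h/h!=w$, and let
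\[
t_m=\lambda+(m-1)\nu,\qquad \bm\alpha=(\lambda,\nu,\dots,\nu)/t_m .
\]
Let $m\to\infty$ at exposure $st_m$, with $s>0$ fixed. With probability tending to one, no rival level has more than $h$ ratings. The number of rivals with $h$ ratings converges in law to a Poisson variable of mean $W=ws^h$. The number with $h-1$ ratings tends to infinity in probability. So, with $X$ Poisson of mean $\lambda s$,
\[
A(st_m)\to\Psi(s):=\Pr[X>h]+\Pr[X=h]\,\frac{1-e^{-W}}{W}.
\]
Differentiation gives $\Psi'(s)=\lambda\Pr[X=h]\,\chi(s)$, where
\[
\chi(s)=1-\frac{1-e^{-W}}W+\frac h{\lambda s}e^{-W}.
\]
With $\rho=h/\lambda$, it follows that $\Psi''(1)$ has the sign of
\begin{equation}\label{eq:sparse}
(h-\lambda)\chi(1)+h\Big(\frac{1-e^{-w}}w-(1+\rho w)e^{-w}\Big)-\rho e^{-w}.
\end{equation}
A pointwise limit of concave functions is concave. So if (\ref{eq:sparse}) is positive, then for all large $m$ we have $A''>0$ somewhere in $[t_m,2t_m]$.

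Take $h=\lambda=1$ and $w=1/a-1>\sigma^*$. Then $\bm\alpha$ is the product in the theorem, and (\ref{eq:sparse}) equals $e^{-w}\big(e^w-(1+w)^2\big)/w>0$.\done

\pf{Theorem \ref{thm:lead}}

We first record an inequality for a Poisson variable $X$ of mean $\nu$ conditioned on $X\le i$, where $i\ge1$. Let $B=\Pr[X=i]$ and $c=EX=\nu(1-B)$, both under the conditioning. Then
\[
\nu(i-1-c+B)=E[X(i-X)]\le c(i-c).
\]
For $\nu>0$ this rearranges to $(i-c)B\le1-B$. Hence
\begin{equation}\label{eq:erlang}
i\ln\frac1{1-B}\le\frac{iB}{1-B}\le1+\nu B ,
\end{equation}
which is also true for $\nu=0$.

Each factor of $F_j(u)$ in the proof of Lemma \ref{lem:deriv} equals $(1-u)\Pr[n_l\le j-1]+u\Pr[n_l\le j]$. So $\tau_k$ is a combination, with positive coefficients independent of $t$, of sums $\sum_jW_j$, where
\[
W_j=p_{1,j}\,p_{k,j}\prod_{l\ne1,k}\Pr[n_l\le j-\epsilon_l],\qquad\epsilon_l\in\{0,1\}.
\]
It suffices to prove the bound for one such sum. Put $\mu=\sqrt{\lambda\lambda_k}$. When $W_j>0$, let $B_l=\Pr[n_l=j-\epsilon_l\mid n_l\le j-\epsilon_l]$. Then
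\[
DW_j=\Big(U_j-\big(\sqrt\lambda-\sqrt{\lambda_k}\big)^2\Big)W_j,
\qquad U_j=2(j-\mu)-\sum_{l\ne1,k}\lambda_lB_l .
\]
For $j\le1$ we have $U_j\le2\le m$. For $j\ge2$ we have
\[
\frac{W_{j-1}}{W_j}=\frac{j^2}{\mu^2}\prod_{l\ne1,k}(1-B_l).
\]
Use $(j-1)\ln(j/\mu)\ge(j-1)(1-\mu/j)\ge j-1-\mu$, and (\ref{eq:erlang}) with $i=j-\epsilon_l\ge j-1$. These give
\[
U_j\le m+(j-1)\ln\frac{W_{j-1}}{W_j}\le m+(j-1)\frac{W_{j-1}-W_j}{W_j}.
\]
Since $\sum_{j\ge2}(j-1)(W_{j-1}-W_j)=\sum_{j\ge1}W_j$, we obtain $\sum_jU_jW_j\le(m+1)\sum_jW_j$. This proves the bound on $D\tau_k$. The claim about $A''$ follows from Lemma \ref{lem:deriv}.\done

\pf{Theorem \ref{thm:short}}

We need two lemmas. Fix $m$ and put $\beta_l=(\lambda-\lambda_l)/\sqrt\lambda$ for $l\ge2$. Consider a sequence of pairs $(\bm\alpha,t)$ along which
\begin{equation}\label{eq:seq}
\lambda\to\infty,\qquad \beta_l\to b_l\in[0,\infty]\quad(l\ge2).
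\end{equation}
Let $K=\{l:b_l<\infty\}$, $b=(b_l)_{l\in K}$, and
\[
H(b)=\int\phi(\xi)\prod_{l\in K}\Phi(\xi+b_l)\,d\xi .
\]
The central limit theorem gives $A(t)\to H(b)$. The first lemma passes to the limit in the second derivative as well.

\begin{lemma}\label{lem:limit}
Under (\ref{eq:seq}), for every $k\in K$,
\[
\sqrt\lambda\,D\tau_k\to\frac14\Big(\sum_{l\in K}b_l\,\partial_l\partial_kH(b)-\partial_kH(b)\Big).
\]
\end{lemma}

\noindent{\bf Proof:} We have
\[
J-\frac{\lambda+\lambda_k}2=\frac{J^2-\lambda\lambda_k}{2\lambda}-\frac{(J-\lambda)^2}{2\lambda}.
\]
Together with (\ref{eq:shift}) for $R=\{k\}$, this turns Lemma \ref{lem:deriv} into
\begin{equation}\label{eq:scaled}
D\tau_k=-E\Big[\frac{(J-\lambda)^2}{2\lambda};T=\{1,k\}\Big]
+E\Big[\frac J{|T|-1}-\bar\lambda_T+\frac{\lambda_k}2;T\supsetneq\{1,k\}\Big].
\end{equation}
Condition on $n_1=j=\lambda+\xi\sqrt\lambda$. The range $|j-\lambda|>\lambda/2$ contributes an amount that is exponentially small in $\lambda$. On the remaining range put $g_l=\sqrt\lambda\,p_{l,j}$. Stirling's formula gives $p_{l,j}\le(2\pi j)^{-1/2}\exp(-(\sqrt j-\sqrt{\lambda_l})^2)$, and so
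\[
g_l\le e^{-(\xi+\beta_l)^2/5},\qquad \beta_lg_l\le1+|\xi| .
\]
The following limits hold uniformly for bounded $\xi$. For $l\in K$, the local and ordinary central limit theorems give $g_l\to\phi(\xi+b_l)$ and $\Pr[n_l<j]\to\Phi(\xi+b_l)$. For $l\notin K$, we have $(1+\beta_l)g_l\to0$ and $\Pr[n_l<j]\to1$.

Multiply (\ref{eq:scaled}) by $\sqrt\lambda$. Given $n_1=j$, a set $T$ contributes $\prod_{l\notin T}\Pr[n_l<j]$ times
\[
\begin{array}{ll}
-\tfrac12\xi^2g_k & \mbox{if } T=\{1,k\},\\[2pt]
\big(\tfrac12\xi-\tfrac16\beta_k+\tfrac13\beta_l\big)g_kg_l & \mbox{if } T=\{1,k,l\},\\[2pt]
-\tfrac16g_kg_lg_{l'}+O\big((1+|\xi|)/\sqrt\lambda\big) & \mbox{if } T=\{1,k,l,l'\},\\[2pt]
O(1/\sqrt\lambda) & \mbox{if } |T|\ge5.
\end{array}
\]
Each expression is $O(1+\xi^2)$, with a constant depending only on $m$. The variable $\xi$ is asymptotically standard normal and has bounded fourth moment. Hence $\sqrt\lambda\,D\tau_k$ is uniformly bounded for $\lambda\ge1$, and it converges to a limit $\Gamma(b)$ that is continuous in $b$. The same argument gives $\sqrt\lambda\,\tau_k\to\frac12\partial_kH(b)$.

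To identify $\Gamma$, note that changing $t$ to $st$ changes $\lambda$ to $s\lambda$ and $\beta_l$ to $\sqrt s\,\beta_l$. Multiply the identity $\tau_k(st)-\tau_k(t)=\int_1^s(D\tau_k)(ut)\,du/u$ by $\sqrt\lambda$. Bounded convergence gives
\[
\frac{\partial_kH(\sqrt s\,b)}{2\sqrt s}-\frac{\partial_kH(b)}2=\int_1^su^{-3/2}\,\Gamma(\sqrt u\,b)\,du .
\]
Differentiating at $s=1$ proves the lemma.\done

The second lemma uses the following published result.

\begin{theorem}[Ehrhard \cite{Ehr}]\label{thm:ehr}
Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$. For nonempty closed convex sets $C_0,C_1$ with measures in $(0,1)$, and $0\le\theta\le1$,
\[
\Phi^{-1}\big(\gamma((1-\theta)C_0+\theta C_1)\big)\ge(1-\theta)\Phi^{-1}(\gamma(C_0))+\theta\,\Phi^{-1}(\gamma(C_1)).
\]
\end{theorem}

\begin{lemma}\label{lem:gauss}
Let $v\in[0,\infty)^K$ be nonzero, let $G(r)=H(rv)$, and let $r\ge0$. If $|K|+1\le43$ or $G(r)\ge1/2$, then $rG''(r)<G'(r)$.
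\end{lemma}

\noindent{\bf Proof:} The value $G(r)$ is the Gaussian measure of the set $\{\zeta:\zeta_l-\zeta_1\le rv_l\mbox{ for all }l\in K\}$. This is a fixed convex cone translated linearly in $r$. By Theorem \ref{thm:ehr}, $z=\Phi^{-1}\circ G$ is concave. We have $G'=\phi(z)z'>0$ and
\[
G''=\phi(z)\big(z''-z(z')^2\big)\le-zz'G' .
\]
If $G(r)\ge1/2$, then $z(r)\ge0$ and $G''(r)\le0$, which suffices. Otherwise $z(r)<0$ and
\[
G(0)=\frac1{|K|+1}\ge\frac1{43}>\Phi(-2)=0.02275\ldots,
\]
so $z(0)>-2$. Concavity gives $rz'(r)\le z(r)-z(0)<2-|z(r)|$. Therefore
\[
rG''(r)<|z(r)|\,\big(2-|z(r)|\big)\,G'(r)\le G'(r).
\]
\done

We can now prove Theorem \ref{thm:short}. Suppose that it fails for some $m$. Then there is a sequence $(\bm\alpha,t)$ with $t\to\infty$ and $A''(t)\ge0$, and also with $A(t)\ge1/2$ if $m\ge44$. Since $\lambda\ge t/m$, a subsequence satisfies (\ref{eq:seq}). By Lemma \ref{lem:deriv},
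\begin{equation}\label{eq:sum}
t^2A''(t)=\sum_{k\ge2}\beta_k\sqrt\lambda\,D\tau_k .
\end{equation}
We have $(\sqrt\lambda-\sqrt{\lambda_k})^2\ge\beta_k^2/4$. By Theorem \ref{thm:lead}, every term with $k\notin K$ is eventually negative. In particular $K$ is not empty.

Let $\beta_K=\sum_{k\in K}\beta_k>0$. Pass to a subsequence on which $\beta_k/\beta_K\to v_k$ for all $k\in K$. Then $v$ is a probability vector, and $b=rv$ with $r=\lim\beta_K\ge0$. By Lemma \ref{lem:limit},
\[
\frac1{\beta_K}\sum_{k\in K}\beta_k\sqrt\lambda\,D\tau_k\to\frac14\big(rG''(r)-G'(r)\big).
\]
Either $|K|+1\le m\le43$, or $G(r)=\lim A(t)\ge1/2$. By Lemma \ref{lem:gauss} the limit is negative. So (\ref{eq:sum}) is eventually negative, which is a contradiction.\done

\pf{Theorem \ref{thm:tight}}

\noindent{\bf (a)} Take $\lambda_k=\lambda-\sqrt\lambda$ for all $k\ge2$, so that $t=m\lambda-(m-1)\sqrt\lambda$ and $\beta_k=1$. Every large $t$ arises in this way. By (\ref{eq:sum}) and Lemma \ref{lem:limit}, $t^2A''(t)\to\frac14(G''(1)-G'(1))$, where $G(r)=H(r,\dots,r)$. Here
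\[
G'(r)=(m-1)\int\phi(y-r)\phi(y)\Phi(y)^{m-2}\,dy .
\]
Let $Y$ have density proportional to $\phi(y-1)\phi(y)\Phi(y)^{m-2}$. Then $G''(1)/G'(1)=EY-1$, so we need $EY>2$.

The function $M=\phi/\Phi$ is decreasing and convex on $\mathbb R$ \cite{Sam}. The derivative of the density of $Y$ integrates to zero, so by Jensen's inequality
\[
2EY-1=(m-2)\,E[M(Y)]\ge(m-2)\,M(EY).
\]
If $EY\le2$, this gives $3\ge55M(2)$. But $M(2)>0.055$, so $55M(2)>3$. Hence $EY>2$.

\noindent{\bf (b)} Let $m=40$ and $\alpha_2=\dots=\alpha_m=\alpha_1-\Delta$. By Lemma \ref{lem:deriv} and symmetry, as $\Delta\to0$,
\[
A'(t)/\Delta\to\big(\Theta(t/40)-1\big)/40 .
\]
Here $\Theta(\nu)$ is the value of $E|T|$ when all counts have mean $\nu$:
\[
\Theta(\nu)=40e^{-40\nu}\sum_{j\ge0}\frac{\nu^j}{j!}\Big(\sum_{i\le j}\frac{\nu^i}{i!}\Big)^{39}.
\]
At $\nu=0.12$, bound the inner sums with $j\ge2$ by $e^\nu$. At $\nu=0.18$, keep only the terms with $j\le2$. This gives
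\begin{align*}
\Theta(0.12)&\le40e^{-4.8}\big(1+0.12\cdot1.12^{39}+0.0075\,e^{4.68}\big)<3.89,\\
\Theta(0.18)&\ge40e^{-7.2}\big(1+0.18\cdot1.18^{39}+0.0162\cdot1.1962^{39}\big)>3.96 .
\end{align*}
So $A'(7.2)>A'(4.8)$ for small $\Delta>0$.

\noindent{\bf (c)} Use the family from the proof of Theorem \ref{thm:dust} with $w=3$ and $\lambda=1.1h$. Then $\rho<1$, $\chi(1)<1$, and $(1-e^{-3})/3-4e^{-3}>0.117$. So (\ref{eq:sparse}) exceeds $-0.1h+0.117h-0.05$, which is positive for $h\ge3$.

Also, $\Psi(1)$ is at least the probability that a Poisson variable of mean $1.1h$ exceeds $h$. Fix $h\ge3$ for which this is greater than $1-\delta$. For all large $m$ we then have $t_m\ge t_1$, $A(t_m)>1-\delta$, and $A''(t)>0$ for some $t\in[t_m,2t_m]$. Since $A$ is increasing, $A(t)>1-\delta$ as well.\done

\end{document}
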